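# Sharp Recovery Rates for Sequential Domain Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential domain reduction (SDR) confines Bayesian optimisation to a box that follows the incumbent and is resized coordinatewise. The boxes are not nested, so an excluded minimiser can be recovered. We determine how long recovery takes when the objective is minimised exactly over each box. With the customary panning parameter $\gamma_p=1$ and no minimum side length, SDR converges on every smooth convex function. However, its worst-case error on smooth strongly convex functions after $n$ updates is $\exp(-\Theta(\log^* n))$, where $\log^*$ is the iterated logarithm. This holds already in two dimensions, with condition number arbitrarily close to one. Taking $\gamma_p>1$ gives a polynomial rate, but linear convergence requires $\gamma_p$ to be exponentially large in the dimension $d$. When the zoom factor $\eta$ is at most the oscillation factor, the threshold is exactly $\eta^{1-d}$. We also quantify the effect of a minimum side length, exhibit an open set of convex quadratics on which the recovery time is a tower of height $d-O(1)$, and show that bounding the aspect ratio gives linear convergence for every $\gamma_p>1$.

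## 1 Introduction

Latent-space Bayesian optimisation (BO) replaces an expensive objective $f$ by its composition $g$ with a decoder, and works on the problem

$$\min_{z\in\mathcal U} g(z),\qquad \mathcal U=[0,1]^d. \tag{P}$$

We take $d\ge2$, write $g^\star$ for the optimal value, and write $e_n=g(z_n)-g^\star$ for the error of the $n$-th incumbent. Long, Cartis and Fink Shustin [1] split the regret in $f$ into this latent error and a representation gap. They bound the latent error when the search region is fixed. Their algorithms, however, move and resize the region by SDR [2].

**Recovery of an excluded minimiser.** SDR may shrink the region around a poor incumbent. It is observed in [1] that subsequent panning could bring the minimiser back, although nothing ensures this. We ask whether it does, and how quickly, when everything else is favourable: the objective is convex and the inner solver returns an exact minimiser over each region. Any delay is then due to the region update.

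**The cost of waiting.** A coordinate that rests for $T$ updates has its side multiplied by $\eta^T$. If $\gamma_p=1$, that side never grows again, so the coordinate needs about $\eta^{-T}$ updates for its next move. Meanwhile another coordinate may be resting. We show that this can repeat indefinitely on a nearly spherical function, and that it determines the worst-case rate.

### 1.1 Related Work

Stander and Craig [2] introduced SDR for response-surface optimisation. It was carried into latent spaces in [3, 1], and [3] records $\gamma_p=1$ as the usual setting. These works assess SDR experimentally, and we know of no published rate for it. The update resembles the step-size rule of Rprop [4]. Convergence guarantees are available for other localisation schemes in BO [5, 6].

Exact minimisation over a moving ball is the ball-proximal point method of Gruntkowska, Li, Rane and Richtárik [7]. Gruntkowska and Richtárik [8] extend its analysis to any fixed norm. Richtárik and Li [9] obtain a step count inversely proportional to the radius in fixed dimension, and our $O(1/t)$ bound below is an analogue of this. The difficulty with SDR is that the norm changes at every update and can degenerate. Anikin, Gornov, Zarodnyuk and Gasnikov [10] find sharp thresholds for sign-based *nested* boxes, where a finite travel budget makes exclusion permanent. Our treatment of $\gamma_p<1$ is the same travel-budget argument.

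Lemma 10 is in the spirit of Kirchheim, Kopecká and Müller [11], who control the diameter of an orbit of projections by its squared step lengths. Our proofs use none of these results.

**Aims and contributions.** Let $t$ be the minimum side length, $\gamma_o$ the oscillation factor, and $\theta=\min\{\eta,\gamma_o\}$.

1. We prove the following worst-case rates for smooth strongly convex objectives. In each dimension, one function gives all the lower bounds in the two middle rows.

| Panning parameter | Error after $n$ updates, $t=0$ | Updates to reach the minimiser, $t\downarrow0$ |
|---|---|---|
| $\gamma_p<1$ | need not tend to $0$ | not considered |
| $\gamma_p=1$ | $\exp(-\Theta(\log^* n))$ | $t^{-1+o(1)}$ |
| $1<\gamma_p<\eta^{1-d}$ | $n^{-\Theta(1)}$ | $\Theta(\log^2(1/t))$ |
| $\gamma_p>\theta^{1-d}$ | $\exp(-\Omega(n))$ | $O(\log(1/t))$ |

2. We show that tower-type delays occur on quadratics and survive perturbation of the objective.

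3. We give a one-line change to the update that removes the dimension-dependent threshold.

**Paper outline.** Section 2 defines the update. Section 3 states the rates and the modification, and Section 4 gives the quadratic example. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Sequential Domain Reduction

Fix $\eta,\gamma_o\in(0,1)$, $\gamma_p>0$ and $t\ge0$. If $s$ and $s'$ are the current and previous scaled movements of a coordinate, SDR multiplies its side by

$$\lambda(s,s')=\eta+|s|\left(\frac{\gamma_p(1+\hat c)+\gamma_o(1-\hat c)}2-\eta\right),\qquad \hat c=\operatorname{sgn}(ss')\sqrt{|ss'|}.$$

For $s,s'\in[-1,1]$ this is a convex combination of $\eta,\gamma_o,\gamma_p$. When $\gamma_p\ge1$, we use only the properties

$$\theta\le\lambda\le\gamma_p,\qquad \lambda(0,s')=\eta,\qquad \lambda(1,1)=\lambda(-1,-1)=\gamma_p. \tag{1}$$

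### 2.2 Notation

Norms are Euclidean and logarithms are natural. The iterated logarithm $\log^* n$ is the number of applications of $\log$ needed to bring $n$ to at most $1$. Indices count region updates rather than function evaluations.

## 3 Exact SDR: Algorithm and Recovery Analysis

### 3.1 SDR with an Exact Inner Solver

> **Algorithm 1 (Exact SDR).**
> **Require:** $z_0\in\mathcal U$; sides $r_{0,i}\in(0,1]$ with $r_{0,i}\ge t$; $s_0=0$.
>
> For $k=0,1,\dots$:
> 1. $\mathcal R_k\leftarrow\mathcal U\cap\prod_i[z_{k,i}-r_{k,i}/2,\ z_{k,i}+r_{k,i}/2]$.
> 2. Choose $z_{k+1}\in\arg\min_{\mathcal R_k}g$.
> 3. $s_{k+1,i}\leftarrow2(z_{k+1,i}-z_{k,i})/r_{k,i}$ for each $i$.
> 4. $r_{k+1,i}\leftarrow\min\{1,\max\{t,\lambda(s_{k+1,i},s_{k,i})\,r_{k,i}\}\}$ for each $i$.

The initial state represents a premature contraction. For example, $m$ updates without a new incumbent turn the full box into one with all sides $\max\{t,\eta^m\}$. Line 1 trims the region at the boundary, whereas [1] shifts it inside. We return to this difference after Corollary 6.

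**Proposition 1 (Recovery).** *Let $g$ be convex and $C^1$ on an open convex neighbourhood of $\mathcal U$. If $\gamma_p\ge1$, then $e_n\to0$ from every initial state. If $\gamma_p<1$ and $t=0$, this can fail even for $g(z)=\|z\|^2$.*

### 3.2 A Worst-Case Convergence Analysis

**Assumption 2.** On $\mathcal U$, the function $g$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Write $\kappa=L/\mu$ and let $z^\star$ be the minimiser, which may lie on the boundary. Let $N(t)$ be the first $n$ with $z_n=z^\star$.

**Theorem 3 (Upper bounds).** *Let Assumption 2 hold and let $\gamma_p\ge1$. There are $C,c>0$, depending only on $d,\kappa,\eta,\gamma_o,\gamma_p$ and $r_0$, such that for all $n\ge1$ and all admissible $t\ge0$,*

$$\frac{e_n}{C}\le e_0\cdot\begin{cases}\exp(-c\log^* n)&\text{if }\gamma_p=1,\\ n^{-c}&\text{if }\gamma_p>1,\\ \exp(-c\sqrt n)&\text{if }\gamma_p=\theta^{1-d},\\ \exp(-cn)&\text{if }\gamma_p>\theta^{1-d}.\end{cases}$$

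*For a fixed objective and initial state, as $t\downarrow0$, $N(t)$ is $O(1/t)$ if $\gamma_p=1$, $O(\log^2(1/t))$ if $\gamma_p>1$, and $O(\log(1/t))$ if $\gamma_p>\theta^{1-d}$.*

**Theorem 4 (Lower bounds).** *For every $d\ge2$ and $\kappa>1$ there is a function $g$ satisfying Assumption 2, with an interior minimiser, that has the following property. For all $\eta,\gamma_o\in(0,1)$ and $1\le\gamma_p<\eta^{1-d}$, there is $z_0$ such that, for every sufficiently small common initial side $r_0$, there are $C,c>0$ for which:*

1. *If $\gamma_p=1$, then $e_n\ge c\exp(-C\log^* n)$ for all $n\ge1$ when $t=0$, and $N(t)\ge t^{-1+o(1)}$ as $t\downarrow0$.*
2. *If $\gamma_p>1$, then $e_n\ge cn^{-C}$ for all $n\ge1$ when $t=0$, and $N(t)\ge c\log^2(1/t)$ for all small $t>0$.*

Proposition 1 and Theorem 3 are proved in Appendix A, and Theorem 4 in Appendix B. They have two immediate consequences.

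**Corollary 5 (The customary setting).** *If $\gamma_p=1$ and $t=0$, the number of updates needed for $e_n\le\varepsilon$ is at most a tower of exponentials of height $O(\log(1/\varepsilon))$. On the instance of Theorem 4 it is at least a tower of height $\Omega(\log(1/\varepsilon))$.*

**Corollary 6 (The panning threshold).** *Let $\eta\le\gamma_o$ and $t=0$. If $\gamma_p>\eta^{1-d}$, Algorithm 1 converges linearly for every objective satisfying Assumption 2 and every initial state. If $\gamma_p<\eta^{1-d}$, it does not.*

Suppose instead that regions are shifted at the boundary, as in [1]. Theorem 4 is unchanged, because its regions never meet the boundary. Theorem 3 holds with $\theta$ replaced by $\min\{\eta,3\gamma_o-\gamma_p-\eta\}$ whenever this is positive; see Appendix A.3.

### 3.3 SDR with a Bounded Aspect Ratio

The slow runs have extremely thin regions, which suggests a relative lower bound on the sides.

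**Proposition 7 (Relative minimum side).** *Fix $B\ge1$. Initially and after every update, replace each $r_{k,i}$ by $\max\{r_{k,i},\,B^{-1}\max_l r_{k,l}\}$. Under Assumption 2, the modified algorithm converges linearly for every $\gamma_p>1$ and every $d$, even when $t=0$.*

## 4 A Quadratic Test Problem

The function in Theorem 4 is designed to keep coordinates at rest. Active bounds do this without any tuning. Let $b=1/(d(d+1))$ and consider the discrete obstacle problem on $\mathcal U$ with objective

$$g_0(z)=\tfrac12(1-z_1)^2+\tfrac12\sum_{i=1}^{d-1}(z_i-z_{i+1})^2+b\sum_{i=1}^d z_i .$$

This is a chain quadratic of the kind used by Nesterov [12], with an added linear term.

**Theorem 8 (A robust tower).** *Let $g$ be any convex $C^1$ function with $\|\nabla g-\nabla g_0\|_\infty\le1/(16d^2)$ on $\mathcal U$. Run Algorithm 1 with $\gamma_p=1$, $z_0=0$ and common initial side $r_0$. Define*

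$$\tau_1=0,\qquad \tau_{j+1}=\tau_j+\left\lfloor\frac{b}{\max\{t,\ r_0\eta^{\tau_j}\}}\right\rfloor .$$

*Then $e_n\ge1/(16d)$ for all $n\le\tau_d$. If $t=0$ and $r_0\le b$, then $\log^*\tau_d\ge d-O(1)$, where the constant depends only on $\eta$.*

The proof is in Appendix C. For $d=4$, $\eta=0.9$, $r_0=10^{-3}$ and $t=0$, the recursion gives

$$\tau_2=50,\qquad \tau_3=9751,\qquad \tau_4>10^{447}.$$

Thus, in exact arithmetic, the error on an open set of four-dimensional convex quadratics stays at least $1/64$ for more than $10^{447}$ updates.

## 5 Discussion and Conclusions

Panning does recover an excluded minimiser of a smooth convex function, but at the customary setting the guarantee has little practical value. A minimum side length is therefore more than a numerical safeguard: it reduces a tower-type delay to about $1/t$. Slight expansion reduces this to $\log^2(1/t)$. Expansion alone cannot give a linear rate at reasonable parameter values. For $\eta=0.9$ and the latent dimension $d=50$ used in [1], it would require $\gamma_p>174$.

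Several limitations remain. First, the results concern an exact inner solver and a fixed latent objective. They are not regret bounds for expected improvement, and they exclude the region resets that follow retraining in [1]. Second, the upper and lower bounds match only up to constants in the exponents, and our upper-bound constants deteriorate rapidly with $d$. Third, when $\gamma_o<\eta$, we locate the threshold only between $\eta^{1-d}$ and $\gamma_o^{1-d}$. Finally, we do not know whether the rate $\exp(-c\sqrt n)$ at $\gamma_p=\theta^{1-d}$ is sharp.

## Appendix A Proofs of the Upper Bounds

### A.1 Descent and Recovery

**Lemma 9 (One step).** *Let $g$ be $\mu$-strongly convex, with $\mu=0$ allowed. Then*

$$e_k-e_{k+1}\ge\sum_i|\partial_i g(z_{k+1})|\,|z_{k+1,i}-z_{k,i}|+\frac\mu2\|z_{k+1}-z_k\|^2. \tag{2}$$

*If $\partial_ig(z_{k+1})$ is positive (negative), then $z_{k+1,i}$ is the lower (upper) endpoint of the $i$-th side of $\mathcal R_k$.*

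*Proof.* The second statement is the optimality condition on a box. Since $z_k\in\mathcal R_k$, it makes every term of $\langle\nabla g(z_{k+1}),z_k-z_{k+1}\rangle$ nonnegative. Strong convexity gives (2). ∎

*Proof of Proposition 1.* If $\gamma_p<1$ and $t=0$, put $\Lambda=\max\{\eta,\gamma_o,\gamma_p\}<1$. Coordinate $i$ travels at most $r_{0,i}/(2(1-\Lambda))$ in total, which can be less than $z_{0,i}$.

Now let $\gamma_p\ge1$. We use the following fact. If $g(v)=g(u)$ and $\langle\nabla g(u),v-u\rangle=0$, then $\nabla g(v)=\nabla g(u)$, because $v$ also minimises $g-\langle\nabla g(u),\cdot\rangle$.

All limit points of $(z_n)$ have the same value. Take $z_{m_l}\to\bar z$ and put $p=\nabla g(\bar z)$. Fix $\varepsilon>0$ smaller than $|p_i|/2$ for every nonzero $p_i$. Suppose that $\|\nabla g(z_n)-p\|>\varepsilon$ infinitely often, and let $n_l$ be the first such index after $m_l$. Along a subsequence, $z_{n_l-1}\to y$ and $z_{n_l}\to y'$.

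By (2), a coordinate with $p_i\ne0$ moves at most $2(e_{m_l}-e_{n_l})/|p_i|\to0$ between times $m_l$ and $n_l-1$. Hence $\langle p,y-\bar z\rangle=0$. Also (2) gives $\langle\nabla g(y'),y-y'\rangle=0$. The fact above yields $\nabla g(y')=\nabla g(y)=p$, a contradiction. Therefore $\nabla g(z_n)\to p$.

If $p_i>0$, coordinate $i$ eventually moves to its lower endpoint at every step. It must reach $0$, since otherwise it would take infinitely many full steps with nondecreasing side. It then stays there, so $\bar z_i=0$. Likewise $p_i<0$ implies $\bar z_i=1$. Thus $\bar z$ is optimal. ∎

### A.2 From Small Decrease to Persistent Panning

Assumption 2 is now in force. The next two lemmas hold for arbitrary positive side lengths. Put

$$M=12\kappa\sqrt d,\qquad c_0=\bigl(8d^2\kappa^2M^{2d+2}\bigr)^{-1}.$$

**Lemma 10 (Displacement).** *For all $m\le n$,*

$$\|z_n-z_m\|\le M^{d+1}\sqrt{(e_m-e_n)/\mu}.$$

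*Proof.* Let $W=e_m-e_n$. By (2) we may assume $W>0$. Put $a_j=M^j\sqrt{W/\mu}$. One of the $d+1$ intervals $(La_j,La_{j+1})$, $0\le j\le d$, contains none of the numbers $|\partial_ig(z_m)|$. Let $a=a_j$ for that interval. Each coordinate is then either *small*, with $|\partial_ig(z_m)|\le La$, or *large*, with $|\partial_ig(z_m)|\ge LMa$.

We show by induction that $\|z_k-z_m\|\le4\kappa\sqrt d\,a$ for $m\le k\le n$. Suppose this holds before time $k$. By (2), each step has length at most $\sqrt2\,a$, so $\|z_l-z_m\|\le Ma/2$ for $m\le l\le k$. For large $i$ it follows that $|\partial_ig(z_l)|\ge|\partial_ig(z_m)|/2$. Summing (2) gives

$$\sum_{i\text{ large}}|\partial_ig(z_m)|\,|z_{k,i}-z_{m,i}|\le2W\le2\mu a^2.$$

Write $D=\|z_k-z_m\|$. Since $g(z_k)\le g(z_m)$,

$$\tfrac\mu2D^2\le-\langle\nabla g(z_m),z_k-z_m\rangle\le2\mu a^2+La\sqrt d\,D.$$

Hence $D\le2a+2\kappa\sqrt d\,a\le4\kappa\sqrt d\,a$, which completes the induction. Finally, $4\kappa\sqrt d\,a\le Ma_d$. ∎

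**Lemma 11 (Persistent panning).** *If $e_m>0$, there are a coordinate $i$ and a sign $\sigma\in\{-1,1\}$ such that, whenever $n>m$ and $e_n\ge(1-c_0)e_m$,*

$$s_{k,i}=\sigma\quad(m<k\le n),\qquad \sum_{k=m}^{n-1}r_{k,i}\le\min\left\{\tfrac12,\sqrt{e_m/\mu}\right\}.$$

*Proof.* By convexity, some $i$ satisfies $pu\ge e_m/d$, where $p=\partial_ig(z_m)$ and $u=z_{m,i}-z^\star_i$. After a reflection we may assume $p,u>0$. Strong convexity gives $u\le\min\{1,\sqrt{2e_m/\mu}\}$, so $p\ge\sqrt{\mu e_m/2}/d$.

For $m\le k\le n$, Lemma 10 gives

$$L\|z_k-z_m\|\le LM^{d+1}\sqrt{c_0e_m/\mu}=\frac{\sqrt{\mu e_m/2}}{2d}\le\frac p2.$$

Thus $\partial_ig(z_k)\ge p/2$, and coordinate $i$ moves to its lower endpoint at each step. By (2),

$$z_{m,i}-z_{n,i}\le2c_0e_m/p\le2c_0du\le u/4.$$

In particular the coordinate stays positive, so no step is shortened by the boundary. Hence $s_{k,i}=-1$ and $\sum_{k=m}^{n-1}r_{k,i}\le2(z_{m,i}-z_{n,i})\le u/2$. ∎

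### A.3 Proofs of Theorem 3 and Proposition 7

*Proof of Theorem 3.* Divide the run into stages. Set $m_0=0$ and, while $e_{m_j}>0$, let $m_{j+1}$ be the first $n$ with $e_n<(1-c_0)e_{m_j}$. Then $e_n\le(1-c_0)^je_0$ for $n\ge m_j$, so it suffices to bound $m_j$.

Consider a stage that starts at $m$ and has length $T$, and take $i$ from Lemma 11. For $m+2\le k\le m+T-2$ we have $s_{k,i}=s_{k-1,i}=\sigma$ and $r_{k,i}\le1/2$. The cap in line 4 is therefore inactive, and

$$r_{k,i}\ge\gamma_pr_{k-1,i}. \tag{3}$$

Thus (3) holds at all but at most three updates of the stage. Every update also multiplies every side by at least $\theta$. With $\underline r=\min_lr_{0,l}$, we obtain

$$r_{m+1,i}\sum_{l=0}^{T-3}\gamma_p^{\,l}\le1,\qquad r_{m+1,i}\ge\underline r\,\theta^{m+1}. \tag{4}$$

The same estimates apply to each initial segment of a stage, so $T$ is finite.

*The case $\gamma_p=1$.* By (4), $m_{j+1}\le m_j+2+\theta^{-m_j-1}/\underline r$. This is at most $\exp\exp(\max\{m_j,C\})$ for a suitable $C$. Hence $\log^*m_j\le2j+O(1)$.

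*The case $\gamma_p>1$.* By (4),

$$T\le3+\frac{\log(1/r_{m+1,i})}{\log\gamma_p}. \tag{5}$$

Hence $m_{j+1}+1\le C(m_j+1)$, and $m_j\le C^j$.

*The cases $\Gamma:=\gamma_p\theta^{d-1}\ge1$.* Let $V_k=\prod_lr_{k,l}$. An update satisfying (3) multiplies $V_k$ by at least $\Gamma$. Any other update multiplies it by at least $\theta^d=\Gamma\theta/\gamma_p$. Therefore

$$1\ge V_{m_j}\ge V_0\,\Gamma^{m_j}(\theta/\gamma_p)^{3j}.$$

If $\Gamma>1$, this gives $m_j=O(j+1)$. If $\Gamma=1$, use $r_{m_j+1,i}\ge\theta V_{m_j}$ in (5). Stage $j$ then has length $O(j+1)$, and $m_j=O((j+1)^2)$. The four rates follow.

*The bounds on $N(t)$.* If $e_n\le\mu t^2/8$, then $z^\star\in\mathcal R_n$ and $z_{n+1}=z^\star$. So there are $O(\log(1/t))$ stages. By Lemma 11, stage $j$ has length at most $1+t^{-1}\sqrt{e_{m_j}/\mu}$, and these lengths sum to $O(1/t)$. If $\gamma_p>1$, each length is $O(\log(1/t))$ by (5). If $\Gamma>1$, use $m_j=O(j+1)$. ∎

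*Shifted regions.* If regions are shifted rather than trimmed, then $|s|\le2$ and $\hat c\ge-2$. Consequently $\lambda\ge\min\{\eta,3\gamma_o-\gamma_p-\eta\}$. Lemmas 9 and 10 are unchanged, and Lemma 11 holds with $\sigma s_{k,i}\in[1,2]$. Two consecutive movements of this kind give $\lambda\ge\gamma_p$. Thus (3) and the rest of the proof apply with the new value of $\theta$.

*Proof of Proposition 7.* The modification only increases sides, so (3) and (4) remain valid. Let $\bar r_k=\max_lr_{k,l}$. Over a stage,

$$\bar r_{m+T}\ge r_{m+T,i}\ge\gamma_p^T(\theta/\gamma_p)^3\,\bar r_m/B.$$

Hence $1\ge\bar r_0\,\gamma_p^{m_j}\bigl(\theta^3/(B\gamma_p^3)\bigr)^j$, and $m_j=O(j+1)$. ∎

## Appendix B Construction and Analysis of the Slow Instance

In this appendix $z(j)$ denotes the coordinate of $z$ with index $j$ modulo $d$, for $j\in\mathbb Z$. We use the same convention for $r(j)$ and $\partial_j$.

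### B.1 The Objective

Fix smooth functions $\psi:\mathbb R\to[0,1]$ and $\varphi:\mathbb R\to\mathbb R$ such that

- $\psi(u)=0$ for $u\le1/4$, and $\psi(u)=1$ for $u\ge1/2$;
- $\varphi(u)=u$ for $|u|\le1/4$, and $\varphi(u)=0$ for $|u|\ge1/2$.

For $0<q\le1/8$ put $\delta_j=q^j$ and define

$$G(z)=\tfrac12\|z\|^2-\sum_{j\in\mathbb Z}H_j(z),\qquad H_j(z)=\delta_j\delta_{j+1}\,\psi\!\left(\frac{z(j)}{\delta_j}\right)\varphi\!\left(\frac{z(j+1)}{\delta_j}\right).$$

The term $H_j$ holds coordinate $j+1$ at $\delta_{j+1}$ until coordinate $j$ falls below $\delta_j/2$.

On a bounded set, $H_j$ vanishes for all sufficiently negative $j$. Its $C^1$ norm is $O(\delta_j)$ as $j\to\infty$. The series therefore converges locally in $C^1$.

Each second derivative of $H_j$ is $O(q)$ and vanishes unless $|z(j)|/\delta_j$ or $|z(j+1)|/\delta_j$ lies in $(1/4,1/2)$. For fixed $z$, each of these two conditions holds for at most one $j$ in each residue class. Only two classes contribute to a given row of the Hessian. Thus every partial sum has Hessian norm at most $C_1q$, where $C_1$ depends only on $\varphi$ and $\psi$.

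It follows that $G$ is $(1-C_1q)$-strongly convex with a $(1+C_1q)$-Lipschitz gradient. Fix $q$ so small that $C_1q<1$ and the ratio of these constants is at most $\kappa$. Every $H_j$ vanishes near $0$, so the minimiser is $0$ and $G(0)=0$. Also $G(q^dz)=q^{2d}G(z)$.

Define the rectangles

$$Q_j=\{z:\ \delta_{j+d}\le z(j)\le\delta_j,\quad \delta_{j+1}/2\le z(j+1)\le\delta_{j+1},\quad z(l)=\delta_l\ \text{ for }j+2\le l<j+d\}.$$

**Lemma 12 (Gradient on $Q_j$).** *On $Q_j$, the derivative $\partial_jG$ has the sign of $z(j)-\delta_{j+d}$,*

$$\partial_{j+1}G=z(j+1)-\delta_{j+1}\psi(z(j)/\delta_j),$$

*and all other partial derivatives vanish.*

*Proof.* For $l<j$ we have $z(l)\le q^d\delta_l<\delta_l/4$, so $\nabla H_l=0$. For $l\ge j+d$ we have $z(l+1)\ge\delta_{j+d}\ge\delta_l$, so again $\nabla H_l=0$.

For $j<l<j+d$ we have $z(l)\ge\delta_l/2$. The only possibly nonzero derivative of $H_l$ is then

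$$\partial_{l+1}H_l=\delta_{l+1}\varphi'(z(l+1)/\delta_l),$$

which equals $\delta_{l+1}$ when $z(l+1)=\delta_{l+1}$. Finally, $H_j=\delta_{j+1}\psi(z(j)/\delta_j)\,z(j+1)$ near $Q_j$.

These formulas prove the claims for all coordinates other than $j$. They also give $\partial_jG=0$ at $z(j)=\delta_{j+d}$. Strict convexity gives the sign elsewhere. ∎

We take $g(z)=G(z-\tfrac12\mathbf 1)$. It suffices to analyse SDR for $G$ on $\mathbb R^d$, without trimming or a cap on the sides. Indeed, the iterates stay in their initial sublevel set, and the sides will be bounded independently of $t$ and $r_0$ on the part of the run that we use. Scaling points, sides and $t$ by a fixed power of $q^d$, and then translating, places those regions in the interior of $\mathcal U$.

### B.2 One Phase

Call a state *$j$-ready* if $3\delta_j/4\le z(j)\le\delta_j$ and $z(l)=\delta_l$ for $j<l<j+d$. We start from the $0$-ready point with $z_0(l)=\delta_l$ for $0\le l<d$.

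Suppose the state at time $n$ is $j$-ready, and put $A=\delta_j/r_n(j)$. Define a candidate continuation, with sides updated by the SDR rule, as follows:

- $z_{k+1}(j)=\max\{\delta_{j+d},\ z_k(j)-r_k(j)/2\}$;
- $z_{k+1}(j+1)$ is the point of its current interval nearest to $\delta_{j+1}\psi(z_{k+1}(j)/\delta_j)$;
- the other coordinates do not move.

*Phase $j$* ends after $T$ steps, when coordinate $j$ first equals $\delta_{j+d}$. Let $P<T$ be the number of its steps that end with $z(j)\ge\delta_j/2$. Write $S(k)=\sum_{l=0}^{k-1}\gamma_p^{\,l}$.

**Lemma 13 (One phase).** *We have*

$$S(P+1)\ge A/2,\qquad S(T-1)\le2\gamma_pA/\theta. \tag{6}$$

*The first $P$ candidate steps are the true SDR steps, and only coordinate $j$ moves in them. If, in addition,*

$$\sum_{k=P}^{T-1}r_{n+k}(j+1)\le\delta_{j+1}/2, \tag{7}$$

*then all $T$ steps are the true steps, they remain in $Q_j$, and the state at time $n+T$ is $(j+1)$-ready.*

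*Proof.* Coordinate $j$ has scaled movement $-1$ in the first $T-1$ steps. By (1),

$$\theta\gamma_p^{k-1}r_n(j)\le r_{n+k}(j)\le\gamma_p^kr_n(j)\qquad(0\le k<T).$$

In particular, $T$ is finite. The coordinate travels more than $\delta_j/4$ in $P+1$ steps and less than $\delta_j$ in $T-1$ steps. This proves (6).

By Lemma 12, a candidate point in $Q_j$ satisfies the optimality conditions for its box, so it is the true iterate. During the first $P$ steps the target of coordinate $j+1$ is $\delta_{j+1}$, and the coordinate rests. Afterwards it moves towards targets in $[0,\delta_{j+1}]$. Under (7) it travels at most $\delta_{j+1}/4$, and hence stays in $[3\delta_{j+1}/4,\delta_{j+1}]$. ∎

Write $n_j,A_j,P_j,T_j$ for the starting time and the other quantities of phase $j$. On $Q_j$, strong convexity gives

$$G(z)\ge(1-C_1q)\,\delta_{j+1}^2/8. \tag{8}$$

### B.3 Proof of Theorem 4 for $\gamma_p=1$

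Sides never increase in this case, and (6) becomes $P\ge A/2-1$ and $T\le1+2A/\theta$. Put $\epsilon(A)=\eta^{A/2-1}$. Take $r_0\le1$ so small that every $A\ge1/r_0$ satisfies

$$\left(1+\frac{2A}\theta\right)\epsilon(A)\le\frac q{2A},\qquad \frac q{A\,\epsilon(A)}\ge\eta^{-A/4}\ge\frac Aq. \tag{9}$$

Suppose the run reaches a $j$-ready state with $A_j\ge1/(r_0\delta_j)$, as it does for $j=0$. Then $\delta_{j+1}\ge q/A_j$. After $P_j$ steps, the side of coordinate $j+1$ is at most $\max\{t,\epsilon(A_j)\}$. If $\epsilon(A_j)\ge t$, the first inequality in (9) gives (7), and the second gives

$$A_{j+1}\ge\frac{\delta_{j+1}}{\epsilon(A_j)}\ge\eta^{-A_j/4}\ge\frac{A_j}q.$$

So the induction continues. If $r_0$ is small enough, these inequalities also give $A_{j+2}\ge\exp(A_j)$. Hence $j\le2\log^*A_j+O(1)$.

Let $t=0$. All phases occur, and $n_{j+1}\ge P_j+1\ge A_j/2$. Time $n$ therefore lies in a phase $j\le2\log^*n+O(1)$, and (8) proves the error bound.

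Let $t>0$ be small, and let $j$ be the first index with $\epsilon(A_j)<t$. Then $A_{j-1}=O(\log(1/t))$, so $j=O(\log^*(1/t))$. After the first $P_j$ steps of phase $j$, coordinate $j+1$ equals $\delta_{j+1}$, and its side is $t$ from then on. Reaching $0$ takes at least $2\delta_{j+1}/t=t^{-1+o(1)}$ updates. ∎

### B.4 Proof of Theorem 4 for $1<\gamma_p<\eta^{1-d}$

By (6) there is $K\ge1$, depending only on the SDR parameters, such that $A\ge1$ implies

$$P\ge\frac{\log A}{\log\gamma_p}-K,\qquad T-P\le K,\qquad \gamma_p^T\le KA. \tag{10}$$

The last inequality bounds the side of coordinate $j$ by $K\delta_j$ throughout phase $j$, including its end.

Put $\alpha=\log(1/\eta)/\log\gamma_p$. The hypothesis says that $\alpha(d-1)>1$. We can therefore choose $\beta>1$ and $\xi>0$ with

$$\alpha\sum_{l=1}^{d-1}\beta^{-l}=1+\xi.$$

Put $K'=2K\gamma_p^K$. Choose $w\ge1$ large, and then $r_0$ small, so that

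$$K'Kq^{-d}\eta^{-K(d-1)}e^{-\xi w}\le1,\qquad K'r_0\le\delta_{d-1}\exp(-w\beta^{d-1}). \tag{11}$$

Let $t\ge0$ satisfy $t\le r_0$, $t\le e^{-3w}$ and $K't\le t^{2/3}$. With the convention $\log(1/0)=\infty$, define

$$w_j=\min\{w\beta^j,\ \tfrac13\log(1/t)\},\qquad J=\sup\{j:\delta_j\ge t^{1/3}\}.$$

Then $w_j\ge w$ and $w_{j-l}\ge\beta^{-l}w_j$ for $0\le l\le j$.

We claim that, for every integer $0\le j\le J$, the run reaches a $j$-ready state with $\log A_j\ge w_j$. For $j=0$ this follows from (11). Suppose the run has followed the phases up to $n_{j-1}$ and the claim holds below $j$. Let $\rho$ be the side of coordinate $j$ at time $n_{j-1}+P_{j-1}$. It suffices to prove

$$K'\rho\le\delta_je^{-w_j}. \tag{12}$$

Indeed, at most $K$ steps of phase $j-1$ remain, and during them this side is at most $\gamma_p^K\rho$. So (12) gives both (7) for that phase and $\log A_j\ge w_j$.

If $j<d$, coordinate $j$ has not yet moved. Hence $\rho\le r_0$, and (12) follows from (11).

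If $j\ge d$, the coordinate ended phase $j-d$ with side at most $K\delta_{j-d}$. It has rested ever since, for at least $P_{j-d+1}+\dots+P_{j-1}$ updates. By (10), $\eta^{P_l}\le\eta^{-K}e^{-\alpha w_l}$ for $l<j$. Therefore

$$\rho\le\max\left\{t,\ Kq^{-d}\eta^{-K(d-1)}\,\delta_j\,e^{-(1+\xi)w_j}\right\}.$$

The second term satisfies (12) by (11). The first does because $K't\le t^{2/3}\le\delta_je^{-w_j}$. This proves the claim. It also shows that all sides are at most $K$ during these phases, as required for the scaling in B.1.

If $t=0$, then $J=\infty$ and $P_j\ge w\beta^j/\log\gamma_p-K$. Time $n$ lies in a phase $j\le\log n/\log\beta+O(1)$, and (8) gives $e_n\ge cn^{-C}$.

If $t>0$, then $J=\Theta(\log(1/t))$. All but $O(\log\log(1/t))$ indices $j<J$ have $w_j=\frac13\log(1/t)$. By (10), $n_J\ge c\log^2(1/t)$ for small $t$. Since $z_{n_J}\ne0$, we have $N(t)>n_J$. ∎

## Appendix C Proof for the Quadratic Test Problem

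*Proof of Theorem 8.* We show by induction on $j$ that $z_{n,i}=0$ whenever $i\ge j$ and $n\le\tau_j$. This is immediate for $j=1$.

Suppose it holds for some $j<d$. At time $\tau_j$ the $j$-th side equals $\max\{t,r_0\eta^{\tau_j}\}$, and it never increases. Hence $z_{n,j}\le b/2$ for all $n\le\tau_{j+1}$.

Now let $\tau_j<n\le\tau_{j+1}$, and assume that $z_{n-1,i}=0$ for all $i>j$. Form $y$ from $z_n$ by setting these coordinates to zero. Then $y\in\mathcal R_{n-1}$. We have $\partial_{j+1}g_0(y)=b-y_j\ge b/2$, and $\partial_ig_0(y)=b$ for $i>j+1$. Since $b/2>1/(16d^2)$, it follows that $\partial_ig(y)>0$ for every $i>j$. Convexity gives

$$g(z_n)\ge g(y)+\sum_{i>j}\partial_ig(y)\,z_{n,i}.$$

As $z_n$ minimises $g$ over $\mathcal R_{n-1}$, we must have $z_n=y$. This completes the induction, and shows that $z_{n,d}=0$ for $n\le\tau_d$.

To bound the error, put $D_1(z)=1-z_1$ and $D_i(z)=z_{i-1}-z_i$ for $i\ge2$. The unconstrained minimiser $z^\circ$ of $g_0$ satisfies $D_i(z^\circ)=b(d-i+1)$. Thus $z^\circ\in\mathcal U$ and $z^\circ_d=1/2$. For $z\in\mathcal U$ with $z_d=0$, the Cauchy–Schwarz inequality gives

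$$g_0(z)-g_0(z^\circ)=\tfrac12\sum_i\bigl(D_i(z)-D_i(z^\circ)\bigr)^2\ge\frac1{8d}.$$

The function $g-g_0$ varies by at most $1/(16d)$ on $\mathcal U$. Hence $g(z)-g^\star\ge g(z)-g(z^\circ)\ge1/(16d)$.

Finally, if $t=0$ and $r_0\le b$, then $\tau_{j+1}\ge\tau_j+\lfloor\eta^{-\tau_j}\rfloor$. In particular $\tau_j\ge j-1$. The numbers $u_j=\frac12\tau_j\log(1/\eta)$ therefore satisfy $u_{j+1}\ge e^{u_j}$ once $j$ exceeds a constant depending only on $\eta$. So $\log^*\tau_d\ge d-O(1)$. ∎
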